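\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\err}{\operatorname{err}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Var}{\operatorname{Var}}

\title{Estimating Community Boundaries of Finite Length\\ below the Percolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown boundary of length at most $L\ge1$, with no other restriction on its shape, divides the unit square into two communities. We observe $N$ uniform points and a sparse graph on them. Two points at distance $u/\sqrt N$ are joined with probability $f(u)$ within a community and $g(u)$ across communities. The functions $f$ and $g$ are fixed and known, and $|f-g|$ is bounded away from zero on some interval. With independent community labels, nothing can be recovered below a percolation threshold. We show that geometric communities can be recovered however weak the signal is: a polynomial-time estimator misclassifies an expected area of $O((L\log\log N/\log N)^2)$. The obstruction is instead the length of the boundary. If $|f-g|$ has bounded support and is subcritical for percolation, the minimax error is at least of order $\min\{1,L/\log N\}^2$, even for simple closed curves. When $f$ and $g$ are given by two hard radii we remove the factor $\log\log N$, so that in the subcritical phase uniformly consistent estimation is possible if and only if $L=o(\log N)$. When one radius is zero and $L$ is fixed, the minimax error is of order $(\log N)^{-2}$ below the percolation threshold and of order $N^{-1/2}$ above it.
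\end{abstract}

\section{Introduction}

We consider the recovery of a geographic border from a network when nothing is known about the border except a bound on its length. Let $S=[0,1]^2$. A \emph{map} is a measurable function $\sigma:S\to\{-1,1\}$, which assigns each location to one of two communities. Its \emph{length} is the perimeter of $\{\sigma=1\}$ in the interior of $S$, in the sense of De Giorgi \cite{AFP}. For a piecewise smooth boundary this is the usual length. The communities may have any number of components and enclaves.

Fix measurable functions $f,g:[0,\infty)\to[0,1]$, called the \emph{kernels}. Let $X_1,\dots,X_N$ be independent uniform points of $S$. Given these points, the edge indicators $(A_{ij})_{i<j}$ are independent, with
\[
 \PP(A_{ij}=1\mid X)=
 \begin{cases}
  f\big(\sqrt N\,\|X_i-X_j\|\big), & \sigma(X_i)=\sigma(X_j),\\
  g\big(\sqrt N\,\|X_i-X_j\|\big), & \sigma(X_i)\ne\sigma(X_j).
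 \end{cases}
\]
The statistician knows $f$ and $g$, sees the points and the edges, and has to estimate $\sigma$. We assume throughout that, for some $\delta>0$ and $0\le r_0<r_1$,
\begin{equation}\label{eq:gap}
 |f(u)-g(u)|\ge\delta\qquad\text{for all }u\in(r_0,r_1).
\end{equation}
Both $\delta$ and $r_1-r_0$ may be arbitrarily small.

\begin{remark}[Hard kernels]
We call the kernels \emph{hard} if $f=\1_{[0,r]}$ and $g=\1_{[0,r']}$ with $r\ne r'$. This is the model of Ameen and Maitra \cite{AM} with radii $R_N=r/\sqrt N$ and $R_N'=r'/\sqrt N$, and with a general boundary in place of their vertical line. With general kernels and independent labels in place of $\sigma(X_i)$, one obtains the sparse geometric block model of Abbe, Baccelli and Sankararaman \cite{ABS}.
\end{remark}

\subsection{Objectives, Estimation Algorithm and Main Result}

The maps $\sigma$ and $-\sigma$ produce the same law, so the error is measured up to a sign.

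\begin{definition}[Minimax error]
Writing $|\cdot|$ for area, set
\[
 \err(\widehat\sigma,\sigma)=\min\big\{|\{\widehat\sigma\ne\sigma\}|,\ |\{\widehat\sigma\ne-\sigma\}|\big\},
 \qquad
 \cR_N(L)=\inf_{\widehat\sigma}\ \sup_\sigma\ \EE_\sigma\err(\widehat\sigma,\sigma).
\]
The infimum is over all estimators, possibly randomized, and the supremum is over all maps of length at most $L$.
\end{definition}

We always have $\cR_N(L)\le1/2$, and the value $1/2$ means that nothing is learned. Put $\varphi=|f-g|$. The \emph{random connection model} joins two points $x,y$ of a planar Poisson process with probability $\varphi(\|x-y\|)$, independently over pairs. Let $\lambda_c(\varphi)$ be its critical intensity for percolation. We call the kernels \emph{subcritical} if $\varphi$ has bounded support and $\lambda_c(\varphi)>1$. By comparison with a branching process, the last inequality holds whenever $\int_{\mathbb R^2}\varphi(\|z\|)\,dz<1$.

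\paragraph{Estimation Algorithm.}
For subcritical hard kernels, the pairs whose edge status depends on $\sigma$ form only small clusters. Labels therefore cannot be passed from one side of the square to the other. Instead we estimate the parity of the number of times that the boundary crosses a line.
\begin{enumerate}[label=\arabic*.,itemsep=1pt]
 \item Cut $S$ into blocks of side about $N^{-3/8}$. Between two blocks in the same row or column, lay out many thin parallel lanes.
 \item In each lane, use one part of the sample to flag the places where the boundary may cross.
 \item Use another part of the sample to form an unbiased estimate of the parity of the sign changes at the flagged places. This estimate is very noisy, but its size is only exponential in the total length flagged.
 \item Average over the lanes, and reconcile the answers given by the rows and by the columns.
\end{enumerate}
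There are polynomially many lanes, so we can afford to flag a length of order $\log N$ in each, in units of the spacing between points.

\paragraph{Main result.}
The bound $L$ may depend on $N$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:gap}. There are constants $c,C,N_0>0$, depending only on $f$ and $g$, such that the following hold for all $N\ge N_0$ and $L\ge1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have
\[
 \cR_N(L)\le C\Big(\frac{L\log\log N}{\log N}\Big)^2,
 \qquad\text{and for hard kernels}\qquad
 \cR_N(L)\le C\Big(\frac{L}{\log N}\Big)^2 .
\]
These bounds are attained by polynomial-time estimators that do not use $L$.
\item If the kernels are subcritical, then
\[
 \cR_N(L)\ge c\min\Big\{1,\frac{L}{\log N}\Big\}^2,
\]
and $\cR_N(L_N)\to1/2$ whenever $L_N/\log N\to\infty$. Both statements remain true if the boundary is known to be a single simple closed polygon.
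\item If the kernels are hard, $\min\{r,r'\}=0$ and $\lambda_c(\varphi)<1$, then
\[
 c\min\Big\{1,\frac L{\sqrt N}\Big\}\le\cR_N(L)\le C\min\Big\{1,\frac L{\sqrt N}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The estimators in (a) are constant on each of $O(N^{3/4})$ fixed regions. By Hoeffding's inequality and a union bound over their possible outputs, the fraction of misclassified vertices differs from the misclassified area by $O(N^{-1/8})$ in expectation. So the bounds in (a) also hold for the labels of the vertices.
\end{remark}

\subsection{Related literature}

Ameen and Maitra \cite{AM} proved that a vertical boundary can be estimated consistently if and only if $N^2|R_N^3-(R_N')^3|\to\infty$, for radii at most $1/4$. They proposed nonparametric boundaries and noisy connection rules as further directions. For a line, one informative pair crossing the boundary almost determines it, and percolation plays no role. For a general boundary, locating it is not enough. One must also decide which regions lie on the same side, and this is the subject of Theorem~\ref{thm:main}.

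For independent labels and $f\ge g$, Abbe, Baccelli and Sankararaman \cite{ABS} showed that no estimator beats a random guess unless the model with connection function $f-g$ percolates. Related bounds for synchronization problems appear in \cite{AMMSS,AB,PW}, and exact recovery at logarithmic degree is treated in \cite{GGNW}. Part (a) shows that the obstruction of \cite{ABS} disappears for communities with a short boundary. Part (b) shows that length of order $\log N$ brings it back. The proof of (b) applies the erasure argument of \cite{ABS} inside a thin fence of random labels. In classical boundary estimation \cite{KT,MT} the label at each design point is observed, possibly with noise, so the question of deciding sides does not arise.

Lemma~\ref{lem:mixed} is related to the detection of a faint path in a noisy lattice \cite{ACHZ}. The idea of a quadratic statistic with a kernel of order $1/\text{distance}$ comes from Chatterjee and Zeitouni \cite{CZ}, who build on Lacoin \cite{Lac}. We prove the version needed here. Inverting a lossy channel at an exponential cost, as in Lemma~\ref{lem:unbiased}, is familiar from population recovery \cite{MS}. Our percolation inputs are taken from \cite{CL,PP,Pen}.

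\section{Preliminaries: Lattice estimates}\label{sec:prelim}

From now on we dilate space by $\sqrt N$. The square then has side $\sqrt N$, and the boundary has length at most $L\sqrt N$. Constants $c,C$ depend only on $f,g$ and may change from line to line, and $N$ is assumed large.

For a rectangle $Q$, let $P(Q)$ be the length of the boundary in the interior of $Q$. The \emph{minority set} of $Q$ is the smaller of $Q\cap\{\sigma=1\}$ and $Q\cap\{\sigma=-1\}$, and $\nu(Q)$ denotes its area. For squares and $1\times2$ rectangles of any size, the relative isoperimetric inequality \cite[Section~3.4]{AFP} gives
\begin{equation}\label{eq:iso}
 \nu(Q)\le C\,P(Q)^2,\qquad\text{and hence}\qquad \nu(Q)\le C\diam(Q)\,P(Q).
\end{equation}

We first extract a lattice model from the data. Put $\rho=(r_0+r_1)/2$, $\rho_0=(r_1-r_0)/8$ and $n=\lfloor\sqrt N/\rho\rfloor$. Place in the square a grid of \emph{cells} of side $\rho$, indexed by the lattice $V=\{1,\dots,n\}^2$. The \emph{core} of a cell is the concentric square of side $\rho_0$. The distance between points in the cores of adjacent cells lies in $(r_0,r_1)$.

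Keep only the first $N'$ vertices, where $N'$ is Poisson with mean $N/2$. The event $N'>N$ has probability at most $e^{-cN}$, and we ignore it. Give each kept vertex one of three colours at random. The colours form independent Poisson processes of intensity $1/6$.

For each colour, we do the following. If the core of cell $v$ contains points of that colour, choose one at random and set $\zeta_v=1$. Otherwise set $\zeta_v=0$ and, for the analysis only, draw a fictitious uniform point in the core, with fictitious edges. Let $s_v$ be the value of $\sigma$ at the chosen point. For a lattice edge $e=uv$, let
\[
 \xi_e=\frac{2A-f-g}{f-g},
\]
where $A$ is the edge indicator of the two chosen points and $f,g$ are evaluated at their distance. We obtain three independent copies of a field $(\zeta,s,\xi)$ with the following properties.
\begin{itemize}[itemsep=1pt]
\item The $\zeta_v$ are independent Bernoulli variables with mean $q=1-e^{-\rho_0^2/6}$, independent of $(s,\xi)$.
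\item The $s_v$ are independent. Their means are denoted by $\mu_v$.
\item Given the chosen points, the $\xi_{uv}$ are independent with means $s_us_v$, and $|\xi_{uv}|\le2/\delta$.
\item We observe $\zeta$, and we observe $\xi_{uv}$ when $\zeta_u=\zeta_v=1$.
\end{itemize}
The variables attached to disjoint sets of sites are independent. For a lattice edge $e=uv$ and a set $U\subset V$, define
\[
 \pi_e=\PP(s_u\ne s_v)=\frac{1-\mu_u\mu_v}2,\qquad
 \pi(U)=\sum_{e\subset U}\pi_e,\qquad
 \bar\mu(U)=\frac1{|U|}\sum_{v\in U}\mu_v .
\]
A connected set $U$ with at least two sites is \emph{clean} if $\pi(U)\le1/100$. A \emph{domino} is a union of two equal lattice squares that are adjacent along a full side.

\begin{lemma}[Lattice isoperimetry]\label{lem:iso}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item $\pi(V)\le CLn$.
\item If $R$ is a domino of squares of side $m$, then $\pi(R)\ge cm\,(1-\bar\mu(R)^2)$.
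\item If $U$ is clean, there is a sign $\tau_U$ such that $\tau_U\mu_v\ge0.98$ for all $v\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Q$ be the union of two adjacent cells $u,v$. If $s_u\ne s_v$, one of the two chosen points lies in the minority set of $Q$. So $\pi_{uv}\le2\nu(Q)/\rho_0^2\le CP(Q)$ by \eqref{eq:iso}. These rectangles have bounded overlap.

(ii) The number $1-\bar\mu(R)^2$ is the average of $1-\mu_u\mu_v$ over the $4m^4$ pairs $(u,v)\in R^2$. For $u\ne v$, this term equals $2\PP(s_u\neq s_v)$. It is at most twice the sum of $\pi_e$ along the path from $u$ to $v$ that runs first horizontally and then vertically. Each edge lies on at most $Cm^3$ such paths. For $u=v$, we have $1-\mu_u^2\le2(1-|\mu_u|)\le4\pi_e$ for any edge $e$ at $u$. Summing gives the claim.

(iii) Every edge $uv$ of $U$ has $\mu_u\mu_v\ge0.98$.
\end{proof}

The next lemma lets us act as if we could read the signs on a small set.

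\begin{lemma}[Unbiased evaluation]\label{lem:unbiased}
Let $U\subset V$. Let $F:\{-1,1\}^U\to[-1,1]$ be invariant under reversing all signs in any one connected component of $U$. There is a statistic $\widehat F$, computed from the observations of one colour in $U$, such that
\[
 \EE\widehat F=\EE F(s)\qquad\text{and}\qquad|\widehat F|\le e^{C_0|U|},\qquad\text{where }C_0=\log\frac2{\delta q}.
\]
\end{lemma}

\begin{proof}
Take a spanning tree in each component of $U$, and let $\mathcal T$ be the set of their edges. By invariance, $F(s)=G((s_us_v)_{uv\in\mathcal T})$ for some function $G$ with values in $[-1,1]$. Set
\[
 \widehat F=\prod_{v\in U}\frac{\zeta_v}q\ \sum_{z\in\{-1,1\}^{\mathcal T}}G(z)\prod_{e\in\mathcal T}\frac{1+z_e\xi_e}2 .
\]
The first product has mean one and is independent of the sum. Given the chosen points, the sum has mean $F(s)$. The bound follows from $|1+\xi|/2+|1-\xi|/2=\max\{1,|\xi|\}$.
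\end{proof}

We next show that a piece of boundary can be detected at any noise level. Call a lattice square $Q$ \emph{mixed} if $|\bar\mu(Q)|\le0.99$, and \emph{quiet} if $\pi(Q)\le1$.

\begin{lemma}[Detecting a mixed square]\label{lem:mixed}
Let $Q$ have side $D=2^m$ with $m\ge2$. There is a test, using colours $1$ and $2$ in $Q$, that flags $Q$ with probability at least $1-C/m$ if $Q$ is mixed, and with probability at most $C/m$ if $Q$ is quiet.
\end{lemma}

\begin{proof}
For each edge $e=uv$ of $Q$, compute $Z_e=(1-q^{-2}\zeta_u\zeta_v\xi_e)/2$ from colour $1$, and compute $Z'_e$ in the same way from colour $2$. These variables are bounded and have mean $\pi_e$. Edges without a common site give independent variables, so the covariance matrix of $Z$ has operator norm at most $C$.

Let $\mathcal D_j$ be the family of dominoes made of two dyadic subsquares of $Q$ of side $2^j$. Let $\1_R$ be the indicator vector of the edges in $R$, and define
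\[
 \Gamma=\sum_{j=1}^{m-1}2^{-j}\sum_{R\in\mathcal D_j}\1_R\1_R^{\top},
 \qquad \Xi=\langle Z,\Gamma Z'\rangle,
 \qquad E=\EE\,\Xi=\sum_{j=1}^{m-1}2^{-j}\sum_{R\in\mathcal D_j}\pi(R)^2 .
\]
Each edge lies in at most four members of $\mathcal D_j$. Hence the row sums of $\Gamma$ are at most $CD$, and $\Gamma(e,e')\le C/(1+\operatorname{dist}(e,e'))$. It follows that $\|\Gamma\|_{\rm op}\le CD$ and $\|\Gamma\|_{\rm F}^2\le CD^2m$. Expanding $Z$ and $Z'$ around their means, and using that $\Gamma$ is positive semidefinite, we get
\begin{equation}\label{eq:var}
 \Var\Xi\le C\big(\|\Gamma\pi\|^2+\|\Gamma\|_{\rm F}^2\big)\le C\,(DE+D^2m).
\end{equation}

If $Q$ is quiet, then $E\le C$. Suppose that $Q$ is mixed. Fix $j$, and view $Q$ as a $K\times K$ array of dyadic squares, with $K=D/2^j\ge2$. We claim that at least $K/1000$ members $R$ of $\mathcal D_j$ satisfy $|\bar\mu(R)|\le0.999$. If not, then more than $0.999K$ rows of the array, and at least one column, contain no such domino. In each of these rows and in that column, all squares have means of one sign and of modulus above $0.998$. The column forces the rows to have the same sign. This gives $|\bar\mu(Q)|\ge0.999\cdot0.998-0.001>0.99$, a contradiction.

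By Lemma~\ref{lem:iso}(ii), each of these dominoes has $\pi(R)\ge c2^j$. Every scale $j$ thus contributes at least $cD$ to $E$, and $E\ge c_1Dm$ for a constant $c_1>0$. Flag $Q$ when $\Xi\ge c_1Dm/2$. Both bounds follow from \eqref{eq:var} and Chebyshev's inequality.
\end{proof}

A contour argument makes the error probabilities exponentially small. Cut a lattice rectangle into \emph{tiles} of side $\ell$, where $\ell\ge2$ is a power of two. For each interior corner $z$ of the tiling, let $Q_z$ be the union of the four tiles around $z$, and apply Lemma~\ref{lem:mixed} to it. We call $z$ mixed, quiet or flagged according to the status of $Q_z$.

A \emph{window} $I$ of width $w$ is a horizontal run of $w$ tiles. Let $I^+$ be the rectangle of tiles within $\ell^\infty$-distance $2w$ of $I$, in tile units. We only use windows for which $I^+$ lies in the tiled region. We call $I$ \emph{uniform, with sign $\tau$}, if at least $0.9w$ of its tiles have $\tau\bar\mu\ge0.9$. An \emph{animal} of $I$ is a connected set of at most $2w$ corners that contains the lower left corners of all tiles of $I$. We say that $I$ \emph{raises an alarm} if some animal of $I$ contains at least $w/200$ flagged corners. This event depends only on colours $1$ and $2$ in $I^+$.

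\begin{lemma}[Window alarms]\label{lem:window}
There is a constant $\ell$ such that the following hold for every window $I$ of width $w\ge2$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item If $I$ is not uniform, it raises an alarm with probability at least $1-e^{-w}$.
\item If $\pi(I^+)<w/1600$, it raises an alarm with probability at most $e^{-w}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta$ be the error bound of Lemma~\ref{lem:mixed}, which tends to $0$ as $\ell\to\infty$. Any set of corners contains a subset, of at least a quarter of its size, whose squares $Q_z$ are disjoint. The flags in this subset are independent.

(i) We first find an animal with at least $w/100$ mixed corners. Give each tile the sign of its mean, with $\sgn0=1$. The sides that separate tiles of opposite signs form a graph on the corners in which every interior degree is even. Both ends $z$ of such a side are mixed, since $|\bar\mu(Q_z)|\le3/4$. Let $H$ be the set of corners in those components of this graph that contain the lower left corner of a tile of $I$. If $|H|\ge w/100$, we obtain the animal by adding corners of $H$ one at a time.

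Suppose instead that $|H|<w/100$. Each component in $H$ is then the boundary of a finite set of tiles lying in its bounding box. These sets together contain fewer than $w/100$ tiles of $I$. Reversing the signs on each of them removes every sign change along $I$. So more than $0.99w$ tiles of $I$ have the same sign. As $I$ is not uniform, more than $0.09w$ of its tiles have $|\bar\mu|<0.9$. Their lower left corners $z$ satisfy $|\bar\mu(Q_z)|\le0.975$, so these corners are mixed. The lower left corners of $I$ then form the required animal.

Fix $\lceil w/100\rceil$ mixed corners in this animal. If there is no alarm, at least $w/200$ of them are unflagged. This has probability at most $2^w\eta^{w/800}$.

(ii) Each lattice edge lies in at most four squares $Q_z$. So any animal has fewer than $w/400$ corners that are not quiet, and an alarm requires an animal with at least $w/400$ flagged quiet corners. There are at most $C_1^w$ animals, for an absolute constant $C_1$. The probability is thus at most $C_1^w4^w\eta^{w/1600}$.

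Both bounds are at most $e^{-w}$ once $\ell$ is large.
\end{proof}

The last lemma of this section is deterministic. It is the source of the square in Theorem~\ref{thm:main}(a).

\begin{lemma}[Reconciling rows and columns]\label{lem:glue}
Let $t,a,a'\in\{-1,1\}^{k\times k}$, let $\gamma,\varepsilon\in[0,1]$, and let $\cE$ be a set of at most $\varepsilon k^2$ entries. Suppose that all but at most $\gamma k$ rows, and all but at most $\gamma k$ columns, are \emph{good} in the following sense. A good row or column contains at most $\varepsilon k$ entries of $\cE$. Outside $\cE$, we have $a_{ij}=\alpha_it_{ij}$ in a good row $i$ and $a'_{ij}=\alpha'_jt_{ij}$ in a good column $j$, for some signs $\alpha_i,\alpha'_j$.

From $a$ and $a'$ alone, one can compute in polynomial time a sign matrix $\widehat t$ that differs from $t$ or from $-t$ in at most $C(\gamma^2+\varepsilon)k^2$ entries.
\end{lemma}

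\begin{proof}
We may assume that $\gamma+\varepsilon\le1/10$, since otherwise any output will do. Set $\alpha'_j=1$ for columns that are not good, and put $z_{ij}=a_{ij}a'_{ij}$. A good row $i$ of $z$ agrees with $\alpha_i\alpha'$ in at least $0.9k$ entries. Call two rows of $z$ close if they agree, up to a sign, in at least $0.8k$ entries. Any two good rows are close.

Choose a row $i_0$ that is close to more than half of all rows. It is close to some good row, so it agrees with $\theta\alpha'$ in at least $0.7k$ entries, for some sign $\theta$. Define
\[
 \widehat\alpha_i=\sgn\sum_jz_{ij}z_{i_0j},\qquad \widehat\alpha'_j=\sgn\sum_i\widehat\alpha_iz_{ij}.
\]
Then $\widehat\alpha_i=\theta\alpha_i$ for good rows, and therefore $\widehat\alpha'_j=\theta\alpha'_j$ for good columns. Put $x_{ij}=\widehat\alpha_ia_{ij}$ and $y_{ij}=\widehat\alpha'_ja'_{ij}$. Outside $\cE$, we have $x=\theta t$ on good rows and $y=\theta t$ on good columns.

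Let $D_i$ and $D'_j$ count the disagreements between $x$ and $y$ in row $i$ and in column $j$. These counts are at most $(\gamma+\varepsilon)k$ for good rows and columns. Set $\widehat t_{ij}=x_{ij}$ if $D_i\le D'_j$, and $\widehat t_{ij}=y_{ij}$ otherwise.

Consider an entry outside $\cE$, in a bad row and a good column, at which $\widehat t\ne\theta t$. There $x_{ij}\ne y_{ij}$ and $D_i\le D'_j\le(\gamma+\varepsilon)k$. So there are at most $\gamma(\gamma+\varepsilon)k^2$ such entries. The same holds with rows and columns exchanged. Every other error lies in $\cE$, or in both a bad row and a bad column.
\end{proof}

\section{A technical lemma on comparing distant blocks}

Put $b=\lfloor n^{1/4}\rfloor$ and $k=\lfloor n/b\rfloor$, and place in $V$ a $k\times k$ array of \emph{blocks} of side $b$. A \emph{strip} is the union of a row or a column of blocks. For a small constant $c_2>0$, let
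\[
 h=c_2\log n\quad\text{for hard kernels},\qquad h=c_2\frac{\log n}{\log\log n}\quad\text{otherwise}.
\]
A strip $U$ is \emph{light} if $\pi(U)\le hb$. In a light strip, a typical line parallel to the strip sees $O(h)$ sign changes.

\begin{lemma}[Block comparison]\label{lem:compare}
If $c_2$ is small enough, then for any two blocks $B,B'$ in a common strip one can compute, in polynomial time, a sign $T(B,B')$ with the following property. If the strip is light and both blocks are clean, then
\[
 \PP\big(T(B,B')\ne\tau_B\tau_{B'}\big)\le n^{-10}.
\]
\end{lemma}

\begin{proof}
Set $T(B,B)=1$. By symmetry, assume that the strip is horizontal and that $B$ lies to the left of $B'$. We cut the strip into $M\ge n^{1/5}$ disjoint horizontal bands, called \emph{lanes}. From the data in lane $i$ and independent auxiliary randomness, we construct a statistic $T_i$ such that
\begin{equation}\label{eq:lanes}
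 |T_i|\le n^{1/100},\qquad \frac{\tau_B\tau_{B'}}M\sum_{i=1}^M\EE T_i\ge n^{-1/100}.
\end{equation}
The $T_i$ are independent. By Hoeffding's inequality, $T(B,B')=\sgn\sum_iT_i$ is then wrong with probability at most $\exp(-Mn^{-4/100}/2)\le n^{-10}$.

Some lanes of a light strip may be crossed by the boundary very often. Each construction therefore gives a lower bound on $\tau_B\tau_{B'}\EE T_i$ that holds for \emph{every} lane.

\medskip\noindent\emph{Case 1: hard kernels.}
Take $(r_0,r_1)$ to be the interval between the two radii, so that $\xi_{uv}=s_us_v$. Use $M=\lfloor b/\ell\rfloor$ lanes of height $\ell$, where $\ell$ is a constant chosen below. In one lane, take consecutive squares $Q_0,\dots,Q_p$ of side $\ell$ with $Q_0\subset B$ and $Q_p\subset B'$. Write
\[
 m_j=\bar\mu(Q_j),\qquad a_j=|m_j|,\qquad \tau_j=\sgn m_j,\qquad R_j=Q_{j-1}\cup Q_j .
\]
Flag step $j\in\{1,\dots,p\}$ if $R_j$ contains an observed edge with $\xi_e=-1$. Use colour $1$ for odd $j$ and colour $2$ for even $j$. The flags are then independent, and their probabilities $\theta_j$ satisfy $\theta_j\le\pi(R_j)$.

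Call step $j$ \emph{regular} if $\tau_{j-1}=\tau_j$ and $a_{j-1},a_j\ge1/2$. If it is not regular, then $|\bar\mu(R_j)|\le3/4$, and $\pi(R_j)\ge c\ell$ by Lemma~\ref{lem:iso}(ii). The edges of $R_j$ split into four matchings, one of which carries at least a quarter of $\pi(R_j)$. Hence $1-\theta_j\le e^{-cq^2\ell/4}$. We fix $\ell$ so that
\begin{equation}\label{eq:miss}
 1-\theta_j\le1/17\qquad\text{whenever step $j$ is not regular.}
\end{equation}

Let $J$ be the set of flagged steps. Choose independent uniform sites $v_j\in Q_j$, and let $\omega_j=s_{v_j}$ in colour $3$. The $\omega_j$ are independent with means $m_j$. Given $J$ and the sites, apply Lemma~\ref{lem:unbiased} in colour $3$ to $F=\prod_{j\in J}\omega_{j-1}\omega_j$ on $U=\bigcup_{j\in J}R_j$. The statistic of the lane is
\[
 T=2^{-|J|}\,\widehat F\,\1\{|J|\le K\},\qquad K=\Big\lfloor\frac{\log n}{200C_0\ell^2}\Big\rfloor .
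\]
Since $|U|\le2\ell^2|J|$, we have $|T|\le n^{1/100}$. Removing the indicator changes the mean by at most $2^{-K}$. So
\[
 |\EE T-\EE\Pi_p|\le2^{-K},\qquad\text{where }\ \Pi_j=\prod_{i=1}^j\Big(1-\theta_i+\frac{\theta_i}2\,\omega_{i-1}\omega_i\Big).
\]
We claim that
\begin{equation}\label{eq:positive}
 \tau_B\tau_{B'}\,\EE\Pi_p\ge\exp\Big(-4\sum_{j=1}^p\theta_j\Big).
\end{equation}
Write $\EE[\Pi_j\mid\omega_j]=\tau_0(\tau_jx_j+y_j\omega_j)$, starting from $x_0=1$ and $y_0=0$. Averaging over $\omega_j$ gives the recursion
\[
 x_{j+1}=\tau_j\tau_{j+1}(1-\theta_{j+1})\,\tilde x_j,\qquad y_{j+1}=\frac{\theta_{j+1}}2\,\tilde y_j,
 \qquad\text{where }\ \tilde x_j=x_j+a_jy_j,\quad\tilde y_j=a_jx_j+y_j .
\]
Put $\Phi_j=x_j+y_j/2$. We show by induction that $y_j\ge0$ and that one of the following holds:
\[
 \text{(I)}\quad x_j\ge0\ \text{ and }\ a_j\ge1/2,\qquad\qquad\text{(II)}\quad|x_j|\le y_j/4 .
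\]
For $j=0$, (I) holds because $B$ is clean. Under (I) we have $\tilde y_j\ge(x_j+y_j)/2$. Under (II) we have $\tilde y_j\ge3y_j/4$, $|\tilde x_j|\le5y_j/4$ and $y_j/4\le\Phi_j\le3y_j/4$. In both cases,
\[
 \Phi_j\ge0,\qquad\tilde y_j\ge|\tilde x_j|/2,\qquad\tilde y_j\ge\Phi_j/2 .
\]
In particular $y_{j+1}\ge0$. Write $\theta=\theta_{j+1}$.
\begin{itemize}[itemsep=1pt]
\item If step $j+1$ is regular, then $\tilde x_j\ge\Phi_j\ge0$, so (I) holds at $j+1$. Moreover,
\[
 \Phi_{j+1}\ge(1-\theta)\Phi_j+\frac\theta8\Phi_j\ge8^{-\theta}\Phi_j\ge e^{-4\theta}\Phi_j .
\]
\item Otherwise \eqref{eq:miss} gives $|x_{j+1}|\le2\tilde y_j/17$ and $y_{j+1}\ge8\tilde y_j/17$, so (II) holds at $j+1$. Moreover,
\[
 \Phi_{j+1}\ge y_{j+1}/4\ge\Phi_j/17\ge e^{-4\theta}\Phi_j .
\]
\end{itemize}
As $B'$ is clean, $a_p\ge1/2$. Hence $\tau_B\tau_{B'}\EE\Pi_p=x_p+a_py_p\ge\Phi_p$, which proves \eqref{eq:positive}.

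The sum $\sum_j\theta_j$ is at most twice the $\pi$-weight of the lane, and the average weight of a lane is at most $hb/M\le2\ell h$. By Jensen's inequality,
\[
 \frac{\tau_B\tau_{B'}}M\sum_{i=1}^M\EE T_i\ge e^{-16\ell h}-2^{-K}.
\]
The right side is at least $n^{-1/100}$ if $c_2$ is small. This proves \eqref{eq:lanes} for hard kernels.

\medskip\noindent\emph{Case 2: general kernels.}
Now a flag can appear where there is no boundary, and a lane is long enough to contain many false flags. We use long windows to discard most of the lane, and short windows to search what remains. Tile the strip with the constant $\ell$ of Lemma~\ref{lem:window}, and put
\[
 w_*=\lceil2\log n\rceil,\qquad W=w_*^2,\qquad w=\lceil3\log w_*\rceil,\qquad K=\Big\lfloor\frac{\log n}{100C_0}\Big\rfloor .
\]
Use $M=\lfloor b/(10w_*\ell)\rfloor$ lanes, each consisting of $10w_*$ rows of tiles. The \emph{load} of a lane is $\Lambda=\pi(\text{lane})/w_*$. Since the strip is light, the average load is at most $20\ell h$.

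In one lane, choose one of the $w_*$ middle rows uniformly at random. Number its tiles so that tile $0$ is halfway across $B$ and tile $p$ is halfway across $B'$. For $0\le x\le p$, let $I_x$ and $I_x^*$ be the windows of widths $w$ and $w_*$ that start at tile $x$. All neighbourhoods used below lie in the lane.

The \emph{checkpoints} are $0$, $p$, and the integers between them in a uniformly random residue class modulo $W$. They cut $[0,p]$ into closed \emph{segments}. A segment is \emph{active} if $I_x^*$ raises an alarm for some $x$ in it. Let $J$ be the set of $x$ such that $[x,x+1]$ lies in an active segment and at least one of $I_x,I_{x+1}$ raises an alarm.

Let $\maj(I)$ be the majority of the colour-$3$ signs $s_v$ over the sites of $I$, with ties decided by the first site. This is an odd function of these signs. Given $J$, apply Lemma~\ref{lem:unbiased} in colour $3$ to
\[
 F=\prod_{x\in J}\maj(I_x)\maj(I_{x+1})\qquad\text{on}\qquad U=\bigcup_{x\in J}(I_x\cup I_{x+1}),
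\]
and set $T=\widehat F\,\1\{|U|\le K\}$. Then $|T|\le n^{1/100}$. Colour $3$ is independent of $J$, so $\EE T=\EE[F\1\{|U|\le K\}]$. Therefore
\begin{equation}\label{eq:fail}
 \tau_B\tau_{B'}\,\EE T\ge1-2\,\PP\big(F\ne\tau_B\tau_{B'}\ \text{ or }\ |U|>K\big).
\end{equation}

Say that a window $I$ is \emph{loaded} if $\pi(I^+)$ is at least its width divided by $1600$. Say that it \emph{errs} if it is not uniform and raises no alarm, or if it is not loaded and raises an alarm. A segment is \emph{suspect} if $I_x^*$ is loaded for some $x$ in it. This depends only on $\sigma$, the row and the checkpoints. The rectangles $(I^*_x)^+$ belonging to different segments have bounded overlap, so at most $C\Lambda$ segments are suspect. We consider four bad events.
\begin{enumerate}[label=(B\arabic*),itemsep=2pt]
\item Some long window $I_x^*$ errs. By Lemma~\ref{lem:window}, this has probability at most $2ne^{-w_*}\le2/n$.
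\item For some checkpoint $x$, the window $I_x^*$ is not clean. This cannot occur at $0$ or $p$. Any other $x$ is a checkpoint with probability $1/W$, each edge lies in at most $w_*$ long windows, and the chosen row has expected $\pi$-weight at most $\Lambda$. By Markov's inequality, the probability is at most $100w_*\Lambda/W=100\Lambda/w_*$.
\item For some $x$ in a suspect segment, either $I_x$ errs, or $I_x$ is uniform and $\maj(I_x)$ differs from its sign. A uniform window has $|\bar\mu|\ge0.71$ and at least $4w$ sites, so its majority is wrong with probability at most $e^{-w}$ by Hoeffding's inequality. The event thus has probability at most $C\Lambda We^{-w}\le C\Lambda/w_*$.
\item More than $K/\ell^2$ tiles $y\in\{0,\dots,p+w\}$ of the row are such that the square of tiles within distance $4w$ of $y$ has $\pi$-weight at least $w/1600$. Each edge lies in at most $Cw^2$ such squares, counted over all rows, and a given row is chosen with probability at most $1/w_*$. So the expected number of these tiles is at most $Cw\Lambda$, and the probability is at most $Cw\Lambda/K$.
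\end{enumerate}

Suppose that none of these events occurs. By (B1), every active segment is suspect. By (B3), for each $x\in J$ one of $I_x,I_{x+1}$ is then loaded. So every tile of $U$ is counted in (B4), and $|U|\le K$.

At a checkpoint $x$, (B2) and Lemma~\ref{lem:iso}(iii) show that $I_x$ and $I_x^*$ are uniform with a common sign $\tau(x)$. We have $\tau(0)=\tau_B$ and $\tau(p)=\tau_{B'}$. Note also that two uniform windows of the same width, shifted by one tile, have the same sign. Consider a segment $[x',x'']$.
\begin{itemize}[itemsep=1pt]
\item If it is not active, all its long windows are uniform by (B1). So $\tau(x')\tau(x'')=1$, which equals its empty contribution to $F$.
\item If it is active, then for each step $x\notin J$ in it, (B3) shows that $I_x$ and $I_{x+1}$ are uniform and that $\maj(I_x)=\maj(I_{x+1})$. Its contribution to $F$ therefore telescopes to $\maj(I_{x'})\maj(I_{x''})=\tau(x')\tau(x'')$.
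\end{itemize}
Multiplying over the segments gives $F=\tau_B\tau_{B'}$. By \eqref{eq:fail},
\[
 \tau_B\tau_{B'}\,\EE T\ge1-\frac4n-C\Lambda\,\frac{\log\log n}{\log n}.
\]
The average of the right side over the lanes is at least $1/2$ if $c_2$ is small. This proves \eqref{eq:lanes}.

In both cases, $\widehat F$ is needed only when $|U|=O(\log n)$, and each window has $n^{O(1)}$ animals. So the statistics are computable in polynomial time.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\noindent(a) We may assume that $L\le\log N$. Put $\varepsilon=n^{-1/3}$. Let $t_{ij}=\tau_B$ if the block $B$ in position $(i,j)$ is clean, and $t_{ij}=1$ otherwise. Let $\cE$ be the set of blocks that are not clean. By Lemma~\ref{lem:iso}(i), $|\cE|\le CLn\le\varepsilon k^2$. A light strip contains at most $100hb\le\varepsilon k$ blocks of $\cE$. In each direction, the fraction of strips that are not light is at most
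\[
 \frac{\pi(V)}{hbk}\le\frac{CL}h .
\]
In each strip, choose a reference block uniformly at random and compare it with all blocks of that strip, using Lemma~\ref{lem:compare}. The horizontal strips give a matrix $a$ and the vertical strips a matrix $a'$. A light strip is good in the sense of Lemma~\ref{lem:glue} unless its reference block lies in $\cE$ or a comparison between clean blocks fails. This has probability at most $2\varepsilon$. The larger of the fractions of bad rows and bad columns, $\gamma$, therefore satisfies
\[
 \EE\gamma^2\le C(L/h)^2+C\varepsilon .
\]
Let $\widehat t$ be the output of Lemma~\ref{lem:glue}. Define $\widehat\sigma$ to be $\widehat t_{ij}$ on the cells of block $(i,j)$, and $1$ elsewhere.

It remains to compare $t$ with $\sigma$. Let $Q$ be the union of the cells of a clean block $B$. By Lemma~\ref{lem:iso}(iii), $\sigma=\tau_B$ on a set of area at least $0.99\rho_0^2b^2\ge c|Q|$ in $Q$. Whichever sign is the minority in $Q$, it follows from \eqref{eq:iso} that
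\[
 |Q\cap\{\sigma\ne\tau_B\}|\le C\nu(Q)\le CbP(Q).
\]
The sum of these areas is at most $CbLn$. The blocks of $\cE$ and the uncovered margin occupy a fraction $O(\varepsilon)$ of the square. Altogether,
\[
 \EE\err(\widehat\sigma,\sigma)\le C\Big(\frac{L^2}{h^2}+\varepsilon+\frac{Lb}n\Big)+e^{-cN}\le C\,\frac{L^2}{h^2}.
\]
Since $\log n$ is of order $\log N$, this gives both bounds in (a).

\bigskip
\noindent(b) (Converse result) We hide the label of a large region behind a thin fence of random labels.

\smallskip\noindent\emph{Step 1: open pairs.}
Declare each pair of vertices \emph{open} with probability $\varphi$, evaluated at their distance, independently. For an open pair, let $A_{ij}=\1\{\sigma(X_i)=\sigma(X_j)\}$ if $f>g$, and $A_{ij}=\1\{\sigma(X_i)\ne\sigma(X_j)\}$ if $f<g$. For any other pair, let $A_{ij}$ be an independent Bernoulli variable with mean $\min\{f,g\}/(1-\varphi)$. This produces the correct law. We give the statistician the set of open pairs as well. The data then depend on $\sigma$ only through the products $\sigma(X_i)\sigma(X_j)$ over open pairs.

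\smallskip\noindent\emph{Step 2: open paths are short.}
Let $G_\kappa$ be the graph whose edges are the open pairs together with all pairs at distance at most $2\kappa$. We claim that there are constants $\kappa,H>0$ such that, with probability $1-o(1)$, every component of $G_\kappa$ has diameter less than $H\log N$.

Fix $\lambda\in(1,\lambda_c(\varphi))$. With probability $1-o(1)$, the $N$ vertices can be realized as a subset of a Poisson process of intensity $\lambda$, so it suffices to prove the claim for that process. For $\lambda<\lambda_c(\varphi)$, the open cluster $\cC_0$ of a point added at the origin has finite expected size \cite{CL}.

Let $r_2\ge1$ bound the support of $\varphi$. For $u\ge r_2$ and $\kappa\le1/2$, let $E(u,\kappa)$ be the event that $G_\kappa$ has a path from $[-u,u]^2$ to the complement of $[-2u,2u]^2$. This event depends only on the configuration in $[-3u,3u]^2$. For $\kappa=0$, such a path contains a vertex within distance $r_2$ of the boundary of $[-u,u]^2$ whose cluster has at least $u/r_2$ vertices. The Mecke formula gives
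\[
 \PP(E(u,0))\le Cu\,\PP(|\cC_0|\ge u/r_2)\longrightarrow0\qquad(u\to\infty),
\]
and also $\PP(E(u,\kappa))\le\PP(E(u,0))+Cu^2\kappa^2$. So we can fix $u$, and then $\kappa$, such that $\PP(E(u,\kappa))\le16^{-9}$.

Tile the plane with squares of side $2u$. A component of diameter at least $H\log N$ yields a self-avoiding path of $j\ge cH\log N$ squares, with diagonal steps allowed, each of which satisfies its translate of $E(u,\kappa)$. At least $j/9$ of these events are independent. The probability that such a path starts in our square is at most $CN8^j16^{-j}$, which tends to zero for large $H$. This proves the claim.

\smallskip\noindent\emph{Step 3: the fence.}
Let $\Delta$ be the least multiple of $\kappa$ with $\Delta\ge H\log N$, and let $a\ge\Delta$ be a multiple of $\kappa$. Place an $m\times m$ array of adjacent squares of side $a+2\Delta$ in the interior of the domain. Each of them consists of a central \emph{room} of side $a$ and a collar of width $\Delta$, which we cut into \emph{pixels} of side $\kappa$. The rest of the domain is the \emph{exterior}. The rooms, the pixels and the exterior are the \emph{atoms}. Let $\sigma$ take independent uniform signs on the atoms. Its length is at most the sum $\Sigma$ of the perimeters of the rooms and pixels, and
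\begin{equation}\label{eq:fence}
 \Sigma=m^2\Big(4a+\frac{16\Delta(a+\Delta)}\kappa\Big)\le Cm^2a\log N .
\end{equation}

Join two atoms if an open pair has one endpoint in each. Given the data, the signs of the atoms are uniform among the assignments with the observed products on open pairs. So the signs in each component of this graph can be reversed independently without changing the posterior law.

Suppose that two rooms, or a room and the exterior, lie in the same component. Then two such atoms are joined by a chain whose intermediate atoms are pixels. Two vertices in the same pixel are adjacent in $G_\kappa$, so $G_\kappa$ has a component of diameter at least $\Delta$. By Step 2, we conclude that on a set of data of probability $1-o(1)$, \emph{the signs of the rooms and of the exterior are independent and uniform under the posterior law.}

First take $m=1$, and let $a/\sqrt N$ be $\min\{1/2,\,cL/\log N\}$, with $a$ rounded down to a multiple of $\kappa$. For small $c$, \eqref{eq:fence} gives $4\Sigma\le L\sqrt N$. Since $L\ge1$, we also have $a\ge\Delta$. The exterior is larger than the room. Restrict the error to the room and the exterior. By the triangle inequality, the errors of any estimate in the cases of equal and of opposite signs add up to at least $a^2/N$. Hence the Bayes risk is at least
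\[
 (1-o(1))\,\frac{a^2}{2N}\ge c\min\Big\{1,\frac L{\log N}\Big\}^2 .
\]

Next suppose that $L_N/\log N\to\infty$. Fix $m$ and take $a=(1-o(1))\sqrt N/m$, so that the rooms fill all but a vanishing fraction of the square. By \eqref{eq:fence}, $4\Sigma\le L_N\sqrt N$ for large $N$. We have $\err(\widehat\sigma,\sigma)=\frac12\big(1-N^{-1}|\int\widehat\sigma\sigma|\big)$. Under the posterior law above, the rooms contribute to $N^{-1}\int\widehat\sigma\sigma$ a sum of $m^2$ independent centered terms, each bounded by $m^{-2}$. Thus
\[
 \EE\,N^{-1}\Big|\int\widehat\sigma\sigma\Big|\le\frac1m+o(1).
\]
Letting $m\to\infty$ gives $\cR_N(L_N)\to1/2$.

\smallskip\noindent\emph{Step 4: simple curves.}
Replacing $\sigma$ by $-\sigma$ changes neither the law of the data nor the error, so assume that the exterior is negative. The sides of the pixels form a connected graph. Choose a spanning tree of it. Shrink each positive atom slightly, and join one of its corners to the corresponding vertex of the tree by a short segment. Then thicken the tree and these segments slightly.

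The resulting set is the interior of a simple closed polygon of length at most $4\Sigma$. We can arrange that it differs from $\{\sigma=1\}$ on a fraction at most $N^{-2}$ of the square. This changes the law of the data by at most $1/N$ in total variation, and the error by at most $N^{-2}$. Both lower bounds therefore hold for such polygons.

\bigskip
\noindent(c) The open pairs are now exactly the pairs at distance at most $\max\{r,r'\}$. They form a random geometric graph that does not depend on $\sigma$. Within each of its components, the data determine the labels up to a common sign. Pass to a Poisson subsample of intensity $\lambda\in(\lambda_c(\varphi),1)$, at a cost $e^{-cN}$.

We use the following result of Penrose and Pisztora \cite{PP}; see also \cite[Chapter~10]{Pen}. For large $u$, with probability at least $1-e^{-cu}$, the graph on the points in a square of side $u$ has a unique crossing component, which comes within the connection radius of all four sides, and every other component has $\ell^\infty$-diameter at most $u/4$.

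Let $\cC$ be the crossing component of the whole square. It exists with probability at least $1-e^{-c\sqrt N}$. If the event above holds for a large dyadic subsquare and for its parent, the crossing component of the former lies in that of the latter. A union bound over ancestors shows that a dyadic subsquare of side $u$ misses $\cC$ with probability at most $Ce^{-cu}$.

Label $\cC$ using the data. As the error ignores a global sign, we may suppose that these labels are correct. For each location $x$, let $Q(x)$ be the smallest dyadic square of side at least $1$ that contains $x$ and meets $\cC$. Let $\widehat\sigma(x)$ be the label of any vertex of $\cC$ in $Q(x)$.

Fix a dyadic square $Q$ of side $u\ge1$. For $x\in Q$ we have $\PP(Q(x)=Q)\le Ce^{-cu}$. If $Q(x)=Q$ and $\widehat\sigma(x)\ne\sigma(x)$, then the minority set of $Q$ contains either $x$ or a vertex. It contains a vertex with probability at most $\nu(Q)$. By the Cauchy--Schwarz inequality and \eqref{eq:iso}, the expected area of such $x$ is at most
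\[
 Ce^{-cu}\nu(Q)+u^2\big(Ce^{-cu}\nu(Q)\big)^{1/2}\le Cu^2e^{-cu/2}P(Q).
\]
Sum over the squares of side $u$, and then over the dyadic values of $u$. The total is at most $CL\sqrt N$. Dividing by the area $N$ gives the upper bound.

For the lower bound, take $j=\lfloor\min\{L\sqrt N,N\}/16\rfloor$ disjoint unit squares. Give them independent uniform signs, and set $\sigma=-1$ elsewhere. The length is at most $4j\le L\sqrt N$. Orient any estimator so that it equals $-1$ on at least half of the remaining region. The opposite orientation is then wrong on an area at least $15N/32\ge j$, so $N\err(\widehat\sigma,\sigma)$ is at least the misclassified area inside the $j$ squares. Each square contains no vertex with probability at least $1/4$, and in that case its sign is independent of the data. The Bayes risk is therefore at least $j/(8N)$. \qed

\section{Consequences and outlook}

We collect the main special cases. Say that maps of length $L_N$ are \emph{uniformly estimable} if $\cR_N(L_N)\to0$.

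\begin{corollary}[Special cases]\label{cor}
Let $L\ge1$ be fixed, and let $L_N\ge1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For all kernels satisfying \eqref{eq:gap}, maps of length $L_N=o(\log N/\log\log N)$ are uniformly estimable. In particular, so are maps of length $L$.
\item For subcritical hard kernels, $\cR_N(L_N)$ is of order $\min\{1,L_N/\log N\}^2$. Maps of length $L_N$ are uniformly estimable if and only if $L_N=o(\log N)$.
\item Let $R_N=r/\sqrt N$ and $R'_N=0$, and let $r_c$ be the critical radius for continuum percolation at unit intensity. Then $\cR_N(L)$ is of order $(\log N)^{-2}$ if $0<r<r_c$, and of order $N^{-1/2}$ if $r>r_c$.
\item In the model with hard radii $R_N,R_N'\le N^{-1/2-\beta}$, where $\beta>0$ is fixed, maps of length $L$ are not uniformly estimable.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a)--(c) follow directly from Theorem~\ref{thm:main}. For (d), work in the unit square and put $\kappa=N^{-1/2-\beta}$ and $j=\lceil1/\beta\rceil$. Every open pair has length at most $\kappa$. The expected number of connected sets of $j+1$ vertices in $G_\kappa$ is $O(N(N\kappa^2)^j)=o(1)$. So Step 3 in the proof of Theorem~\ref{thm:main}(b) applies with $m=1$ and $\Delta=2j\kappa$. The identity in \eqref{eq:fence} now gives $\Sigma\le Cja$. The side $a$ of the room can thus be kept bounded away from zero.
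\end{proof}

In the setting of (c), a vertical line is estimated at rate $1/N$ for every $r>0$ \cite{AM}. The transition at $r_c$ is therefore caused by the unknown shape. Part (d) shows that the condition of \cite{AM} does not suffice for uniform estimation of general boundaries: it holds, for example, when $R_N=N^{-3/5}$ and $R_N'=0$.

Three questions remain open.

\paragraph{The factor $\log\log N$.}
For subcritical kernels that are not hard, we locate the critical length only between $\log N/\log\log N$ and $\log N$. The loss comes from the width of the short windows in Lemma~\ref{lem:compare}. We expect $\log N$ to be the correct order.

\paragraph{Strong noisy signals.}
Theorem~\ref{thm:main}(c) treats only hard kernels with one radius equal to zero. For noisy kernels, it is natural to ask whether the error becomes polynomially small exactly at the weak recovery threshold of the model with independent labels.

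\paragraph{Unknown kernels.}
The centering of $\xi_e$ uses $f$ and $g$. A short boundary separates only a vanishing fraction of the nearby pairs, so $g$ is much harder to learn than $f$. We do not know whether the rates in Theorem~\ref{thm:main}(a) can be attained without knowing it.

\end{document}
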